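# Stein's paradox for two outliers in INAR(1) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an integer-valued autoregressive model of order one with outliers at known time points, the conditional least squares estimators of the outliers' sizes converge to random limits. We ask whether these limits can still be improved under squared error loss once they have been corrected for the positivity of the sizes. The corrected estimator is admissible for one outlier, and for two outliers if the first is additive. It is inadmissible for two outliers if the first is innovational, although each of its coordinates is admissible. In general, the role of the dimension in Stein's paradox is played by a number $Q$, which equals $I$ for $I$ additive outliers and $I(I+1)/2$ for $I$ innovational outliers. We give improvements of James–Stein type and determine the order of the possible gain. For two innovational outliers we also find the exact constant.

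**Contents.** 1 Introduction. 2 The INAR(1) model with additive and innovational outliers. 3 Outliers with effective dimension at most two. 4 Outliers with effective dimension at least three. 5 Appendix.

## 1 Introduction

The INAR(1) model of McKenzie [18] and Al-Osh and Alzaid [1] describes a series of counts by independent survival and immigration. Barczy, Ispány, Pap, Scotto and Silva [2] contaminated it with the additive and innovational outliers of Fox [11]. For one or two outliers at known time points, they proved that the Conditional Least Squares (CLS) estimators of the model parameters are strongly consistent, while those of the outliers' sizes have random limits. They also observed that such a limit can be negative, although the sizes are positive. Later work has concentrated on detection and classification, see, e.g., Silva and Pereira [20] and Pedeli and Fried [19]. It does not seem to have been asked whether the random limits can be improved.

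For location parameters such questions are classical. By Stein [21], James and Stein [13] and Brown [5], the best equivariant estimator is, under moment conditions, admissible in dimensions one and two and inadmissible in higher dimensions. For a positive parameter it is replaced by the Bayes estimator for the uniform prior, see Katz [16] and Farrell [10]. For normal means restricted to a polyhedral cone, Tsukuma and Kubokawa [22] showed that this estimator is again admissible exactly in dimensions one and two. In particular, two innovational outliers in a Gaussian AR(1) model produce no Stein effect. Brown [6], Johnstone [14] and Eaton [9] related admissibility to recurrence. Stein effects in dimension two are known for other kinds of parameters, see Clevenson and Zidek [7] (Poisson means under weighted loss) and Berger [3] (gamma scale parameters).

In the INAR(1) model every outlier's size is a location parameter in its own conditional problem. Nevertheless, the number of outliers is not the relevant dimension. For $I$ outliers, numbered in order of time, it has to be replaced by the *effective dimension*
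$$Q:=I+\#\{(i,j): i<j,\ \text{the $i$th outlier is innovational}\}.$$
We prove that the uniform Bayes estimator is admissible if $Q\le2$. If $Q\ge3$, we improve on every estimator that is coordinatewise at least as large as the Pitman estimator. For innovational outliers this covers the CLS limit, its truncation at 1, and the uniform Bayes estimator. The order of the outliers therefore matters. An additive outlier followed by an innovational one gives admissibility, and the reverse order does not.

The reason is that the survivors of an innovational outlier add binomial noise to all later observations. For two innovational outliers, Brown's heuristic leads to the Grushin operator $a^2\partial_x^2+\kappa^2x^2\partial_z^2$, whose homogeneous dimension is three. We show that the largest possible gain in risk is the weight in the Hardy inequality for this operator. For such inequalities see Garofalo [12] and D'Ambrosio [8]; our proofs do not use their results.

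The gains are small, and we do not optimize the tuning constants. One case of the classification is not decided in general. If $I\ge3$ and an additive outlier is immediately followed by another outlier, our conclusion for the uniform Bayes estimator requires a log-concave innovation distribution, such as the Poisson or the geometric one.

Section 2 introduces the model and the estimators. Sections 3 and 4 treat the cases $Q\le2$ and $Q\ge3$, respectively. Two auxiliary results are proved in Section 5.

## 2 The INAR(1) model with additive and innovational outliers

### 2.1 The model and some preliminaries

Let $\mathbb Z_+$ and $\mathbb N$ be the non-negative and the positive integers. Inequalities between vectors are meant in every coordinate. Let $X_0$, $\varepsilon_k$, $\xi_{k,l}$, $k,l\in\mathbb N$, be independent $\mathbb Z_+$-valued random variables. The $\xi_{k,l}$ are Bernoulli with mean $\alpha\in(0,1)$, and the $\varepsilon_k$ are identically distributed with mean $\mu_\varepsilon$ and variance $\sigma_\varepsilon^2$. We always assume
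$$\sigma_\varepsilon^2>0,\qquad \mathsf E\varepsilon_1^4<\infty,\qquad \mathsf EX_0^4<\infty .$$

**2.1.1 Definition.** *Let $1\le s_1<\dots<s_I$ be integers, $J\subset\{1,\dots,I\}$ and $\theta\in\mathbb N^I$. Put $V_0:=Y_0:=X_0$ and, for $k\in\mathbb N$,*
$$V_k:=\sum_{l=1}^{V_{k-1}}\xi_{k,l}+\varepsilon_k+\sum_{i\in J}\theta_i\mathbf 1_{\{k=s_i\}},\qquad Y_k:=V_k+\sum_{i\notin J}\theta_i\mathbf 1_{\{k=s_i\}}.$$
*The outliers with index in $J$ are called innovational, and the others additive.*

We observe the whole process $Y$, which corresponds to the limit of large samples in [2]. Until Section 4.6, only $\theta$ is unknown. Positive constants $c,C$ and the constants in $O(\cdot)$ never depend on $\theta$.

As in [2, Section 4.1], write $V=X+Z$. Here $Z_k$ counts the individuals present at time $k$ that were brought in by innovational outliers, and $X$ is an uncontaminated INAR(1) process independent of $Z$. Put
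$$W_j:=Y_{s_j},\qquad N_j:=W_j-\theta_j,\qquad \Theta_j:=1+\sum_{i\in J,\,i<j}\theta_i,\qquad d_j:=1+\#\{i\in J:i<j\}.$$
Then $Q=\sum_jd_j$. Since $0\le N_j\le X_{s_j}+\Theta_j-1$, we have
$$M:=\max\{1,N_1/\Theta_1,\dots,N_I/\Theta_I\}\le1+\max_jX_{s_j}.\tag{2.1.1}$$

We divide $\{1,\dots,I\}$ into *blocks* of consecutive indices, joining $i$ and $i+1$ when $i\notin J$ and $s_{i+1}=s_i+1$. We call the outliers *separated* if every block is a singleton. This always holds if all outliers are innovational.

For a block $B$, let $L_B$ be the value of $Y$ just before its first time point. If $B$ ends with an additive outlier, let $R_B$ be the value of $Y$ just after its last time point. Otherwise put $R_B:=0$. Given the observations before the block, $N_B:=(N_j)_{j\in B}$ (followed by $R_B$ in the first case) is a piece of an uncontaminated chain started from $L_B$. In particular, the distribution of $(L_B,R_B,N_B)$ does not depend on $\theta_B$.

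Let $q_B$ be the conditional distribution of $N_B$ given $(L_B,R_B)$, and let $(m_j)_{j\in B}$ be its mean. Put
$$e_j:=N_j-m_j,\qquad v_j:=\mathsf E(e_j^2\mid L_B),\qquad j\in B.$$
If $B=\{j\}$ and $j\in J$, then $m_j=\alpha L_B+\mu_\varepsilon$ and $v_j=\alpha(1-\alpha)L_B+\sigma_\varepsilon^2$. The following general bounds are proved in the Appendix.

**2.1.1 Lemma.** *For $j\in B$ and $u\in\mathbb R^B$,*
$$\mathsf E(\langle u,e_B\rangle^2\mid L_B)\ge c\,u_j^2(1+L_B),\qquad \mathsf E(e_j^4\mid L_B)\le C(1+L_B)^2.$$
*In particular, $v_j\ge c(1+L_B)$.*

### 2.2 Estimation of the outliers' sizes

An estimator $T$ is an $\mathbb R^I$-valued function of $Y$, and its risk is $\mathcal R(\theta,T):=\mathsf E_\theta|T-\theta|^2$. It is *admissible* if no estimator has a risk that is nowhere larger and somewhere smaller.

Multiplying transition probabilities, we obtain for $n>s_I$
$$\mathsf P_\theta(Y_0=y_0,\dots,Y_n=y_n)=c(y)\prod_Bq_B(w_B-\theta_B),\tag{2.2.1}$$
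where $w_j=y_{s_j}$, the $q_B$ are determined by $y$, and $c(y)$ does not depend on $\theta$.

We call $\widehat\theta^P:=W-m$ the *Pitman estimator*. Its error is $e$. For innovational outliers its coordinates are $Y_{s_j}-\alpha Y_{s_j-1}-\mu_\varepsilon$, which are the CLS limits of [2, Section 4]. The CLS limits for additive outliers in [2, Section 3] have the form $W_B$ minus a function of $(L_B,R_B)$, so their risk is at least that of $\widehat\theta^P$.

Let $q$ be a distribution on $\mathbb Z_+^b$, let $N$ have distribution $q$, and put $\Phi(w):=\mathsf P(N<w)$ for $w\in\mathbb N^b$. If $\Phi(w)>0$, let $\mathsf E_w$ refer to two independent vectors $\vartheta,\vartheta'$, each distributed as $w-N$ given $N<w$. By (2.2.1), the Bayes estimator for the counting measure on $\mathbb N^I$ is
$$\widehat\theta^U_B:=\mathsf E_{W_B}\vartheta,\qquad\text{computed with } q=q_B.$$
We call it the *uniform Bayes estimator*. It satisfies $1\le\widehat\theta^U_j\le W_j$. The *gain* of an estimator $T$ is
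$$\Gamma_T(\theta):=\mathcal R(\theta,\widehat\theta^U)-\mathcal R(\theta,T).$$

The next result explains why $\widehat\theta^U$ is the natural benchmark. Part (ii) is a lattice version of the result of Katz [16] and Farrell [10], proved by the telescoping method of Kubokawa [17]. Log-concavity includes the requirement that the support be an interval.

**2.2.1 Proposition.** *(i) If the outliers are separated, or the distribution of $\varepsilon_1$ is log-concave, then $\widehat\theta^U\ge\widehat\theta^P$.*

*(ii) If the outliers are separated, then $\mathcal R(\theta,\widehat\theta^U)\le\mathcal R(\theta,\widehat\theta^P)$ for all $\theta$.*

**Proof.** Let $B=\{j\}$, and condition on $(L_B,R_B)$. The function $h(w):=m_j-\mathsf E(N_j\mid N_j<w)$ decreases to $0$, and $\widehat\theta_j^U=\widehat\theta_j^P+h(W_j)$. This gives (i) for separated outliers. Moreover,
$$(e_j+h(W_j))^2-e_j^2=\sum_k\mathbf 1_{\{W_j\le k\}}\big(h(k)-h(k+1)\big)\big(2e_j+h(k)+h(k+1)\big).$$
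The mean of $e_j$ given $W_j\le k$ is $-h(k+1-\theta_j)\le-h(k)$. Hence every term has non-positive expectation, which gives (ii).

Now let $\varepsilon_1$ be log-concave, and let $P$ be the transition matrix of $X$. Its rows are log-concave, and $P(x+1,y)=(1-\alpha)P(x,y)+\alpha P(x,y-1)$. So the rows increase in the likelihood ratio order, that is, $P$ is totally positive of order two. Consequently
$$q_B(n\wedge n')\,q_B(n\vee n')\ge q_B(n)\,q_B(n').$$
Under this condition, increasing functions are non-negatively correlated (the FKG inequality, see Karlin and Rinott [15]). Thus the mean of $N_j$ under $q_B$, given $N_B<w$, is at most $m_j$. $\Box$

## 3 Outliers with effective dimension at most two

### 3.1 A bound for the gain

We use the method of Blyth [4], with a Dirichlet form as in Eaton [9]. For a finitely supported $\varphi:\mathbb N^b\to[0,\infty)$, put
$$\mathcal E(q,\varphi):=\sum_w\Phi(w)\frac{|\operatorname{Cov}_w(\vartheta,\varphi^2(\vartheta))|^2}{\mathsf E_w\varphi^2(\vartheta)},\qquad
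\mathcal D(q,\varphi):=\sum_w\Phi(w)\,\mathsf E_w\big[|\vartheta-\vartheta'|^2(\varphi(\vartheta)-\varphi(\vartheta'))^2\big],$$
where $0/0:=0$. The covariance equals $\frac12\mathsf E_w[(\vartheta-\vartheta')(\varphi^2(\vartheta)-\varphi^2(\vartheta'))]$. By the Cauchy–Schwarz inequality, each term of $\mathcal E$ is therefore at most the corresponding term of $\mathcal D$.

**3.1.1 Lemma.** *Fix a block $B$ and the sizes outside $B$. For every estimator $T$ with finite risk,*
$$\sum_{\theta_B}\varphi^2(\theta_B)\Big(\mathsf E_\theta|\widehat\theta_B^U-\theta_B|^2-\mathsf E_\theta|T_B-\theta_B|^2\Big)\le\mathsf E\,\mathcal E(q_B,\varphi).$$

**Proof.** By (2.2.1), $(L_B,R_B,W_B)$ is sufficient for $\theta_B$, so we may assume that $T_B$ is a function of it. Condition on $(L_B,R_B)$, and let $t_w$ be the value of $T_B$ when $W_B=w$. The left-hand side becomes
$$\sum_w\Phi(w)\,\mathsf E_w\big[\varphi^2(\vartheta)\big(|\mathsf E_w\vartheta-\vartheta|^2-|t_w-\vartheta|^2\big)\big].$$
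Maximizing over each $t_w$ gives $\mathcal E(q_B,\varphi)$. $\Box$

Write $\theta_{-B}$ for the sizes outside $B$. For finitely supported $\psi:\mathbb N^I\to[0,\infty)$, the lemma gives
$$\sum_\theta\psi^2(\theta)\Gamma_T(\theta)\le\sum_B\sum_{\theta_{-B}}\mathsf E\,\mathcal E\big(q_B,\psi(\cdot,\theta_{-B})\big).\tag{3.1.1}$$

**3.1.2 Lemma.** *Let $b\le2$, $\ell\ge1$ and $\varphi=\varphi_0(\cdot/\ell)$, where $\varphi_0:\mathbb R^b\to[0,\infty)$ is Lipschitz and vanishes outside the ball of radius $A_0$. If $N$ has distribution $q$ and mean $m$, then*
$$\mathcal D(q,\varphi)\le C\ell^{b-2}\,\mathsf E|N-m|^4,$$
*where $C$ depends only on $A_0$ and the Lipschitz constant.*

**Proof.** Write $\vartheta=w-N$, $\vartheta'=w-N'$ and $D:=|N-m|$. At the cost of a factor 2, we may restrict to $|N'-m|\le D$. Then $|\vartheta-\vartheta'|\le2D$, and $\varphi(\vartheta)\ne\varphi(\vartheta')$ forces $|w-m|\le A_0\ell+D$. So the term of $\mathcal D$ with index $w$ is at most
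$$C\,\mathsf E\big[D^2\min(1,D^2/\ell^2)\,\mathbf 1_{\{N<w,\ |w-m|\le A_0\ell+D\}}\big].\tag{3.1.2}$$
The indicator is non-zero for at most $C(\ell+D)^b$ values of $w$. Considering the cases $D\le\ell$ and $D>\ell$ gives the assertion. $\Box$

### 3.2 One outlier, or two outliers the first of which is additive

These are exactly the cases in which $Q\le2$.

**3.2.1 Theorem.** *(i) For any value of $Q$, if $\{j\}$ is a block, then $\widehat\theta_j^U$ is an admissible estimator of $\theta_j$ under squared error loss.*

*(ii) If $Q\le2$, then $\widehat\theta^U$ is admissible.*

**Proof.** (i) Suppose that the mean squared error of $T_j$ is nowhere larger than that of $\widehat\theta^U_j$. Fix the other sizes, and take $\varphi_0=1$ on $[0,1]$. The sum in Lemma 3.1.1 has non-negative terms and is $O(1/\ell)$ by Lemma 3.1.2, with a constant depending on the fixed sizes. Letting $\ell\to\infty$ shows that the two mean squared errors coincide.

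(ii) By (i), only the case $I=2$, $1\notin J$ remains. Here no $(L_B,R_B)$ has a distribution depending on $\theta$. Suppose $\Gamma_T\ge0$. Replacing $\mathcal E$ by $\mathcal D$ in (3.1.1) gives
$$\sum_\theta\psi^2(\theta)\Gamma_T(\theta)\le\mathcal D^*(\psi):=\sum_{\theta,\theta'}k(\theta,\theta')\big(\psi(\theta)-\psi(\theta')\big)^2,$$
with weights $0\le k(\theta,\theta')\le|\theta-\theta'|^2$ not depending on $\psi$.

Let $\psi_\ell:=\psi_0(\cdot/\ell)$, where $\psi_0\ge0$ is Lipschitz, has compact support and equals 1 on $[0,1]^2$. Lemma 3.1.2 gives $\mathcal D^*(\psi_\ell)\le C$. For a single block this is the case $b=2$, and for two blocks there are $O(\ell)$ terms of size $O(1/\ell)$.

Thus the differences $\psi_\ell(\theta)-\psi_\ell(\theta')$ are bounded in the Hilbert space with weights $k$. They tend to zero pointwise, hence weakly. By Mazur's lemma, for every $\ell_0$ there are finite convex combinations of the $\psi_\ell$, $\ell\ge\ell_0$, with arbitrarily small $\mathcal D^*$. These combinations equal 1 on $[1,\ell_0]^2$, so $\Gamma_T=0$. $\Box$

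## 4 Outliers with effective dimension at least three

### 4.1 Some preliminaries

Let $T\ge\widehat\theta^P$ have finite risk, and let $g\ge0$ be a square integrable statistic. Since $T-\theta\ge e$,
$$\mathcal R(\theta,T)-\mathcal R(\theta,T-g)\ge2\,\mathsf E\langle e,g\rangle-\mathsf E|g|^2.\tag{4.1.1}$$
The following coupling replaces integration by parts. Primes refer to the process $Y'$.

**4.1.1 Lemma.** *Let $j\in B$. There is a copy $Y'$ of $Y$, equal to $Y$ before the block $B$, such that $\Delta:=W_j-W_j'$ has the following properties.*

*(i) $\mathsf E(\Delta^2\mid L_B)=2v_j$ and $\mathsf E(\Delta^4\mid L_B)\le Cv_j^2$.*

*(ii) Let $k$ belong to a later block. If $B$ ends with an additive outlier, then $W_k'=W_k$. If $j\in J$, then $|W_k-W'_k|\le|\Delta|$.*

*(iii) For functions $\omega$ and $F$ of at most linear growth,*
$$\mathsf E[e_j\,\omega(L_B)F(W)]=\tfrac12\,\mathsf E\big[\Delta\,\omega(L_B)\big(F(W)-F(W')\big)\big].$$

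**Proof.** Draw $N'_B$ from $q_B$, conditionally independently of everything else. If $B$ ends with an additive outlier, leave the rest of the path unchanged. Otherwise continue the recursion after the block with the same $\xi_{k,l}$ and $\varepsilon_k$. Then $|V_k-V'_k|$ cannot increase after the block, which gives (ii).

Since $\Delta=e_j-e_j'$, (i) follows from Lemma 2.1.1. Finally, $\mathsf E(\Delta\mid Y)=e_j$ and the pair $(Y,Y')$ is exchangeable, which gives (iii). $\Box$

Put $M_*:=\max(M,M')$. By (2.1.1), $\mathsf EM_*^4\le C$, and every point $w$ of the segment from $W$ to $W'$ satisfies
$$0\le w_k-\theta_k\le M_*\Theta_k,\qquad k=1,\dots,I.\tag{4.1.2}$$

### 4.2 Two or more outliers, a shrinkage estimator of the outliers' sizes

We shrink the coordinates in a set $S$, in either of two situations:

- **(A)** the outliers are separated, $Q\ge3$ and $S=\{1,\dots,I\}$;
- **(B)** $J\neq\emptyset$, $i:=\min J<I$ and $S=\{i,i+1\}$.

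In both situations $Q_S:=\sum_{j\in S}d_j\ge3$. Let $p(j)$ be the largest element of $J$ smaller than $j$, or $0$ if there is none. For $K\ge1$, $j\in S$ and $w\in[0,\infty)^I$, define
$$x_0:=1,\qquad x_j:=w_j+Kx_{p(j)},\qquad t_j:=\frac{x_j}{x_{p(j)}},\qquad u_j:=d_jw_j+Kx_{p(j)},$$
$$f:=\Big(\sum_{j\in S}t_j^2\Big)^{-1},\qquad F_j:=u_jf.$$

The next result gives an estimator of James–Stein type, in which the squared norm is formed from the ratios $t_j$.

**4.2.1 Theorem.** *In situations (A) and (B) there are $K\ge1$ and $\gamma>0$ with the following property. For any estimator $T\ge\widehat\theta^P$ with finite risk, put*
$$T_j^*:=T_j-\gamma F_j(W)/v_j\quad(j\in S),\qquad T_j^*:=T_j\quad(j\notin S).$$
*Then $\mathcal R(\theta,T)-\mathcal R(\theta,T^*)\ge\gamma f(\theta)>0$ for all $\theta\in\mathbb N^I$.*

**Proof.** In this proof, constants depend on $K$ only where this is indicated.

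*Step 1: the divergence.* Since $d_j=d_{p(j)}+1$, with $d_0:=0$, induction shows that the operator $\sum_{k\in S}u_k\partial_k$ maps $x_j$ to $d_jx_j$. It therefore maps $t_j$ to $t_j$, and $f$ to $-2f$. As $\partial_ju_j=d_j$, we obtain
$$\sum_{j\in S}\partial_jF_j=(Q_S-2)f\ge f.\tag{4.2.1}$$

*Step 2: bounds for the derivatives.* Let $\pi_{kj}:=x_j(\partial_jx_k)/x_k$. This equals $K^{d_k-d_j}x_j/x_k$ if $k=j$, or if $j\in J$ and $k>j$. Otherwise it is $0$. Hence $\pi_{kj}\in[0,1]$. We have
$$\frac{x_j\partial_jf}{f}=-2\sum_{k\in S}t_k^2f\,(\pi_{kj}-\pi_{p(k)j})\in[-2,2],\qquad \frac{u_j}{x_j}=d_j-(d_j-1)\frac K{t_j}\in[1,I].$$
So $(\partial_jF_j)/f$ is a polynomial, with coefficients free of $K$, in the quantities $\pi_{kj}$, $t_k^2f$ and $K/t_j$. All of these lie in $[0,1]$.

Let $w$ satisfy (4.1.2). Since $\Theta_k\le x_{p(k)}(\theta)\le x_k(\theta)/K$, induction gives
$$1\le\frac{x_k(w)}{x_k(\theta)}\le1+\frac{d_kM_*}K\le\Lambda:=1+\frac{IM_*}K.$$
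In passing from $\theta$ to $w$, the function $f$ therefore changes by a factor in $[\Lambda^{-2},\Lambda^2]$. Each of the quantities above changes by a factor in $[\Lambda^{-4},\Lambda^4]$, hence by at most $4\log\Lambda$. Consequently
$$|\partial_jF_j(w)-\partial_jF_j(\theta)|\le C(\Lambda^2-1)f(\theta)\le CM_*^2f(\theta)/K.$$
If $j\in J$ and $k\in S$, $k>j$, then $x_k\ge Kx_j$, and so
$$|\partial_kF_j(w)|=u_j|\partial_kf(w)|\le2If(w)/K\le CM_*^2f(\theta)/K.$$

*Step 3: the linear term.* By Step 2 and Lemma 4.1.1(ii),
$$F_j(W)-F_j(W')=\Delta\,\partial_jF_j(\theta)+O\big(|\Delta|M_*^2f(\theta)/K\big).$$
By Lemma 4.1.1(i) and the Cauchy–Schwarz inequality, $\mathsf E(\Delta^2/v_j)=2$ and $\mathsf E(\Delta^2M_*^2/v_j)\le C$. Thus Lemma 4.1.1(iii) and (4.2.1) give
$$\sum_{j\in S}\mathsf E\big[e_jF_j(W)/v_j\big]\ge(1-C/K)f(\theta).$$

*Step 4: the quadratic term.* We have $F_j^2\le I^2x_j^2f^2\le I^2x_{p(j)}^2f$ and $x_{p(j)}(\theta)\le K^I\Theta_j$. Step 2, with $w=W$ and $M$ in place of $M_*$, yields
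$$F_j(W)^2\le C_KM^4\Theta_j^2f(\theta).$$
Let $\zeta$ be the value of $Z$ just before the block of $j$. Then $v_j\ge c(1+\zeta)$ by Lemma 2.1.1. The variable $\zeta$ is independent of $X$ and stochastically dominates $\operatorname{Bin}(\Theta_j-1,\alpha^{s_I})$. A $\operatorname{Bin}(n,p)$ variable $\zeta_0$ satisfies
$$\mathsf E\frac1{(\zeta_0+1)(\zeta_0+2)}\le\frac1{(n+1)(n+2)p^2}.$$
Hence $\mathsf E(1+\zeta)^{-2}\le C\Theta_j^{-2}$, and (2.1.1) gives $\mathsf E[F_j(W)^2/v_j^2]\le C_Kf(\theta)$.

By (4.1.1), the difference of the risks is at least $\big(2\gamma(1-C/K)-C_K\gamma^2\big)f(\theta)$. It remains to choose $K$ with $C/K\le1/4$, and then $\gamma$ with $C_K\gamma\le1/2$. $\Box$

### 4.3 Three or more outliers, all but possibly the last additive

In this case $\theta$ is an ordinary location parameter, and we follow the expansion of Stein [21]. To use (4.1.1) we need a non-negative correction for an arbitrary covariance matrix.

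**4.3.1 Theorem.** *If $I\ge3$ and $J\subset\{I\}$, then every estimator $T\ge\widehat\theta^P$ with finite risk is inadmissible.*

**Proof.** Now $N_j=X_{s_j}$, and the distribution of $(N,e)$ does not depend on $\theta$. Given all the $L_B$ and $R_B$, the vectors $N_B$ are independent with distributions $q_B$. Hence $\Sigma:=\mathsf E(ee^\top)=\mathsf E(Ne^\top)$ is block diagonal, and it is positive definite by Lemma 2.1.1.

Let $\mathbf n:=(1,\dots,1)/\sqrt I$, and put $t:=\langle\mathbf n,z\rangle/|z|$ for $z\ne0$. Choose $t_0\in(0,1)$ such that $t\ge t_0$ implies $z\ge0$. Let $\chi$ be smooth, zero on $(-\infty,t_0]$ and positive on $(t_0,\infty)$. For $\eta,\nu>0$, the field
$$\Psi(z):=\chi(t)\frac z{|z|^2}+\eta\exp(\nu t)\frac{\mathbf n}{|z|}$$
is smooth, non-negative and homogeneous of degree $-1$. It satisfies
$$|z|^2\operatorname{div}\Psi(z)=(I-2)\chi(t)+\eta\exp(\nu t)\big(\nu(1-t^2)-t\big).$$
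Choose $\nu$ such that $\nu(1-t^2)>t$ on $[-1,(1+t_0)/2]$. For small $\eta$, the right-hand side is then positive on $[-1,1]$.

Put $g:=\gamma\Psi(\Sigma^{-1}(W+K\mathbf n))$ and $x:=\theta+K\mathbf n$. Since $N\ge0$, all points of the segment from $x$ to $x+N$ have norm at least $|x|\ge K$. Taylor's formula gives
$$\mathsf E\langle e,g\rangle=\gamma(\operatorname{div}\Psi)(\Sigma^{-1}x)+O(\gamma|x|^{-3}),\qquad\mathsf E|g|^2\le C\gamma^2|x|^{-2}.$$
For large $K$ and small $\gamma$, the right-hand side of (4.1.1) is positive for all $\theta$. $\Box$

If $Q\ge3$, then either situation (B) holds or Theorem 4.3.1 applies. Together with Proposition 2.2.1 and Theorem 3.2.1, this gives the classification.

**4.3.2 Theorem.** *Suppose that $I\le2$, or that the outliers are separated, or that the distribution of $\varepsilon_1$ is log-concave. Then $\widehat\theta^U$ is admissible if and only if $Q\le2$.*

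**Proof.** It only remains to note that if $I\le2$ and $Q\ge3$, then the first outlier is innovational, so the outliers are separated. $\Box$

### 4.4 Separated outliers, the order of the gain

The next result shows that $Q$ also determines how much can be gained. Let $\mathcal B_r:=\{\theta\in\mathbb N^I:\theta_j\le r^{d_j}\text{ for all }j\}$.

**4.4.1 Theorem.** *Let the outliers be separated and $Q\ge3$. For all $r\ge2$, every estimator $T$ with $\Gamma_T\ge0$ satisfies*
$$\sum_{\theta\in\mathcal B_r}\Gamma_T(\theta)\le Cr^{Q-2}.$$
*For the improvement of $\widehat\theta^U$ given by Theorem 4.2.1 in situation (A), this sum is at least $cr^{Q-2}$.*

**Proof.** Apply (3.1.1) to $\psi(\theta)=\prod_j\varphi_0(\theta_j/r^{d_j})$, where $\varphi_0=1$ on $[0,1]$. For the block $\{j\}$, at most $Cr^{Q-d_j}$ values of the other sizes contribute. For these values $\Theta_j\le Cr^{d_j-1}$, and hence $\mathsf Ee_j^4\le Cr^{2d_j-2}$ by Lemma 2.1.1. By Lemma 3.1.2 with $\ell=r^{d_j}$, the block contributes at most
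$$Cr^{Q-d_j}\,r^{-d_j}\,r^{2d_j-2}=Cr^{Q-2}.$$

Conversely, at least $cr^Q$ points satisfy $r^{d_j}/2\le\theta_j\le r^{d_j}$ for all $j$. At these points $t_j\le Cr$ for all $j$, so $f(\theta)\ge cr^{-2}$. $\Box$

### 4.5 Two innovational outliers, the largest possible gain

Let $I=2$ and $J=\{1,2\}$. Put
$$a^2:=\mathsf Ev_1^2=\mathsf E\big(\alpha(1-\alpha)X_{s_1-1}+\sigma_\varepsilon^2\big)^2,\qquad\kappa:=(1-\alpha)\alpha^{s_2-s_1}.$$
Since $Z_{s_2-1}$ has distribution $\operatorname{Bin}(\theta_1,\alpha^{s_2-1-s_1})$,
$$\mathsf Ev_2=\kappa\theta_1+O(1),\qquad\mathsf Ev_2^2=\kappa^2\theta_1^2+O(\theta_1).\tag{4.5.1}$$
Define
$$\rho(x,z):=\Big(\frac{x^4}{a^2}+\frac{4z^2}{\kappa^2}\Big)^{1/4},\qquad G(x,z):=\frac{x^2}{\rho(x,z)^4},\qquad\mathcal S_A:=\{\theta\in\mathbb N^2:\theta_2\le A\theta_1^2\}.$$
In this subsection, homogeneity refers to the dilations $(x,z)\mapsto(rx,r^2z)$. Thus $\rho$ has degree $1$ and $G$ has degree $-2$.

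The next result shows that $G$ is the counterpart of the James–Stein gain $(I-2)^2/|\theta|^2$.

**4.5.1 Theorem.** *(i) For all $\lambda\in(0,1)$ and $A>0$, there is an estimator $T$ such that $\Gamma_T>0$ on $\mathbb N^2$ and*
$$\Gamma_T(\theta)\ge\lambda G(\theta)\quad\text{for all but finitely many }\theta\in\mathcal S_A.\tag{4.5.2}$$

*(ii) Assume in addition that $\mathsf E\varepsilon_1^5<\infty$. For every $\lambda>1$ there is $A>0$ such that no estimator with $\Gamma_T\ge0$ satisfies (4.5.2).*

**Proof.** (i) We may assume $A\ge2$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[0,A+1]$ and to 0 on $[A+2,\infty)$. On $[0,\infty)^2\setminus\{0\}$ define the smooth field
$$H(x,z):=\chi(z/x^2)\,G(x,z)\,(x,2z)+\tau\Big(\frac x{x^2+z},\,0\Big),$$
where the first term is $0$ for $x=0$. Euler's identity shows that the first term has divergence $\chi G$. Therefore
$$\Xi:=2\operatorname{div}H-\frac{H_1^2}{a^2}-\frac{H_2^2}{\kappa^2x^2}\ \ge\ \Big(2-\chi-\frac{2\tau}{a^2}\Big)\chi G+\frac{2\tau(z-x^2)-\tau^2x^2/a^2}{(x^2+z)^2}.$$
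For $0<\tau\le a^2/2$, the right-hand side is positive where $z\ge2x^2$. Where $z\le(A+1)x^2$, it is at least $(1-C\tau)G$. Fix $\tau$ so small that $1-C\tau>\lambda$. Then $\Xi$ is positive, continuous and homogeneous of degree $-2$, so $\Xi\ge c\rho^{-2}$.

The functions $h_1:=H_1/a^2$ and $h_2:=H_2/(\kappa x)$ are smooth, non-negative and homogeneous of degree $-1$. Hence $\partial_x^i\partial_z^kh_j=O(\rho^{-1-i-2k})$. Put $T:=\widehat\theta^U-g$, where
$$g_1:=v_1h_1(W_1,W_2+K),\qquad g_2:=h_2(W_1,W_2+K).$$

Below, functions without arguments are evaluated at $(\theta_1,\theta_2+K)$, and constants do not depend on $K$. The function $\rho$ increases in both variables, and $\Theta_2\le C\rho$. So under a displacement as in (4.1.2):

- $h_1$ and $h_2$ change by $O(M_*\rho^{-2})$;
- $\partial_xh_1$ changes by $O(M_*\rho^{-3})$, and $\partial_zh_1$ remains $O(\rho^{-3})$;
- $\partial_zh_2$ changes by $O(M_*\rho^{-4})$.

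Using Lemma 4.1.1, (4.5.1), the Cauchy–Schwarz inequality and $\mathsf Ev_1^4<\infty$, we obtain
$$\mathsf E(e_1g_1)=a^2\partial_xh_1+O(\rho^{-3}),\qquad\mathsf E(e_2g_2)=\kappa\theta_1\partial_zh_2+O(\rho^{-3}),$$
$$\mathsf E|g|^2=a^2h_1^2+h_2^2+O(\rho^{-3}).$$
By Proposition 2.2.1(i) and (4.1.1), $\Gamma_T(\theta)\ge\Xi-C\rho^{-3}$. Since $\rho\ge c\sqrt K$, this is positive for all $\theta$ once $K$ is large. As $\theta_1\to\infty$ in $\mathcal S_A$, we have $\rho^{-3}=o(G)$ and $G(\theta_1,\theta_2+K)/G(\theta)\to1$. This proves (4.5.2).

(ii) Suppose that $\Gamma_T\ge0$ and that (4.5.2) holds. Let $\psi:=\phi(\rho)$, where $\phi\ge0$ is smooth with compact support in $(0,\infty)$. Apply (3.1.1) to $\psi_r(\theta):=\psi(\theta_1/r,\theta_2/r^2)$, and use Lemma 5.1 of the Appendix with $\ell=r$ and with $\ell=r^2$.

The quantity $\beta$ of that lemma is at most $C(1+L_B)^{1/2}$. So its error terms add up to $O(r^2r^{-5/4})$ for the first block and to $O(r\,r^{17/8}r^{-5/2})$ for the second. By (4.5.1) and convergence of Riemann sums,
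$$\sum_\theta\psi_r^2(\theta)\Gamma_T(\theta)\le4r\iint\big(a^2(\partial_x\psi)^2+\kappa^2x^2(\partial_z\psi)^2\big)\,dx\,dz+o(r),$$
where integrals are taken over the positive quadrant. Direct differentiation gives $a^2(\partial_x\rho)^2+\kappa^2x^2(\partial_z\rho)^2=\rho^2G$. Using (4.5.2), dividing by $r$ and letting $r\to\infty$, we get
$$\lambda\iint_{z\le Ax^2}\phi(\rho)^2\,G\,dx\,dz\le4\iint\rho^2\phi'(\rho)^2\,G\,dx\,dz.$$

Since $G\le a\rho^{-2}$, the function $G$ is locally integrable. By homogeneity, the image of $G\,dx\,dz$ under $\rho$ is $C_\infty\,d\rho$ for a finite constant $C_\infty$. The image of its restriction to $\{z\le Ax^2\}$ is $C_A\,d\rho$, where $C_A\uparrow C_\infty$ as $A\to\infty$. Hence
$$\lambda C_A\int_0^\infty\phi^2\,d\rho\le4C_\infty\int_0^\infty\rho^2(\phi')^2\,d\rho.$$
Take $\phi(\rho)=\rho^{-1/2}\phi_1(n^{-1}\log\rho)$, with a fixed non-zero smooth $\phi_1\ge0$ of compact support. Then $4\int\rho^2(\phi')^2/\int\phi^2\to1$ as $n\to\infty$. So $\lambda\le C_\infty/C_A$, which is false for large $A$. $\Box$

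### 4.6 Unknown offspring mean and innovation distribution

The improvement of Theorem 4.2.1 is also attained in the limit by estimators computed from the sample alone. Fix $\alpha_0,\sigma_0,C_0>0$. Let $\mathcal C$ be the set of pairs consisting of an offspring mean $\alpha\in[\alpha_0,1-\alpha_0]$ and an innovation distribution with $\sigma_\varepsilon\ge\sigma_0$ and $\mathsf E\varepsilon_1^4\le C_0$.

**4.6.1 Proposition.** *In situation (A), the constants $K$ and $\gamma$ can be chosen to work for all pairs in $\mathcal C$ and all $X_0$ with $\mathsf EX_0^4\le C_0$. There are functions of $(Y_0,\dots,Y_n)$, not depending on the true pair or on the distribution of $X_0$, that converge almost surely and in $L_2$ to $\widehat\theta^U$ and to its improvement, for every $\theta$.*

**Proof.** The set $\mathcal C$ is compact for weak convergence, and second moments are continuous on it. Apart from the time points and the types of the outliers, the constants in Theorem 4.2.1 depend only on $\alpha_0$, $C_0$ and the number $c_0$ in the proof of Lemma 2.1.1. This number is positive and continuous on $\mathcal C$, which gives the first assertion.

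Let $\Pi$ be the distribution of two consecutive values of the stationary uncontaminated chain. It depends continuously on the pair, since the stationary generating function is $\prod_{k\ge0}\mathsf E(1-\alpha^k+\alpha^ks)^{\varepsilon_1}$. It also determines the pair: the conditional means give $\alpha$, and division of generating functions then gives the innovation distribution.

Almost surely $Y_k=X_k$ for all large $k$. By the ergodic theorem, the empirical distribution of $(Y_{k-1},Y_k)$, $k\le n$, tends to $\Pi$. In a fixed dense sequence in $\mathcal C$, take the first pair that minimizes, up to $1/n$, the total variation distance between its $\Pi$ and the empirical distribution. By compactness, this pair converges almost surely to the true one.

We insert the estimated pair into the two estimators. The estimator $\widehat\theta^U$ is a ratio of finite sums of products of transition probabilities, so it is almost surely continuous at the true pair. If the estimated denominator vanishes, we use $W$ instead.

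The function $v_j$ is continuous in the pair as well. This is clear for $j\in J$. For $j\notin J$ and $L_B=l$, it equals
$$\mathsf EX_1^2-\sum_k\frac{\big(\mathsf EX_1\mathbf 1_{\{X_2=k\}}\big)^2}{\mathsf P(X_2=k)},$$
computed for the chain started from $l$. The $k$th term is continuous and at most $\mathsf EX_1^2\mathbf 1_{\{X_2=k\}}$, so the series converges uniformly on $\mathcal C$.

This proves almost sure convergence. All the estimators are bounded by $C(1+|W|)$, which gives convergence in $L_2$. $\Box$

## 5 Appendix

**Proof of Lemma 2.1.1.** Consider the uncontaminated chain with $X_0=l$. For $k\le I$, $X_k$ is the sum of $l$ independent Bernoulli variables and an independent variable with bounded fourth moment. So its centred fourth moment is at most $C(1+l)^2$. Subtracting a conditional expectation at most doubles the $L_4$ norm, which gives the upper bound.

For the lower bound, let $n_1$ be the number of initial individuals still present at time 2, and let $n_2$ be the corresponding number for the immigrants of time 1. Then $X_2=n_1+n_2+\varepsilon_2$. Given $(n_1,n_2,\varepsilon_2)$, the number of other initial individuals present at time 1 is $\operatorname{Bin}(l-n_1,\alpha/(1+\alpha))$ and is independent of $\varepsilon_1$. Further conditioning can only decrease an expected conditional variance, so
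$$\mathsf E\operatorname{Var}(X_1\mid X_2)\ge l\,\frac{\alpha(1-\alpha)}{1+\alpha}+c_0,\qquad c_0:=\mathsf P(n_2=0)\operatorname{Var}(\varepsilon_1\mid n_2=0).$$
The distribution of $\varepsilon_1$ given $n_2=0$ is proportional to $(1-\alpha)^k\mathsf P(\varepsilon_1=k)$. It is non-degenerate, so $c_0>0$.

Now let $j$ be the $k$th element of $B$, and condition on all values of the chain except the $k$th. By the Markov property,
$$\mathsf E(\langle u,e_B\rangle^2\mid L_B=l)\ge u_j^2\,\mathsf E\operatorname{Var}(X_k\mid X_{k-1},X_{k+1})\ge c\,u_j^2(1+\alpha^{k-1}l).\qquad\Box$$

The following result sharpens Lemma 3.1.2 in dimension one.

**5.1 Lemma.** *Let $\varphi_0:\mathbb R\to[0,\infty)$ be twice continuously differentiable with support in $[-A_0,A_0]$. Let $N$ have distribution $q$ on $\mathbb Z_+$, with mean $m$ and variance $v$, and suppose $\beta:=1+(\mathsf E|N-m|^5)^{1/5}<\infty$. Then, for $\ell\ge1$ and $\varphi=\varphi_0(\cdot/\ell)$,*
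$$\mathcal E(q,\varphi)\le\frac{4v^2}\ell\int_0^\infty\varphi_0'(x)^2\,dx+C\beta^{17/4}\ell^{-5/4},$$
*where $C$ depends only on $A_0$ and a bound for the $C^2$ norm of $\varphi_0$.*

**Proof.** Put $\tau:=(\beta/\ell)^{1/2}$, so that the claimed error is $C\beta^4\tau^{1/2}/\ell$. By Lemma 3.1.2, we may assume that $\tau$ is smaller than a suitable constant. Write $y:=w-m$ and $D:=|N-m|$.

Consider first the $w$ with $y<\tau\ell$ or $y>(A_0+1)\ell$. The indicator in (3.1.2) is non-zero for at most $2D+\tau\ell$ of them. Together they contribute at most
$$C\ell^{-2}\,\mathsf E[D^4(D+\tau\ell)]\le C\beta^4\tau/\ell.$$

There remain $O(\ell)$ values of $w$. For these, Chebyshev's inequality gives $\Phi(w)\ge1-\tau^2$. Hence $\operatorname{Var}_w\vartheta\le v/(1-\tau^2)$, and $\mathsf E_w|\vartheta-y|^k\le2\beta^k$ for $k\le5$.

If $\varphi^2(y)\ge\tau$, Taylor's formula gives
$$\operatorname{Cov}_w(\vartheta,\varphi^2(\vartheta))=2\varphi(y)\varphi'(y)\operatorname{Var}_w\vartheta+O(\beta^3/\ell^2),\qquad\mathsf E_w\varphi^2(\vartheta)=\varphi^2(y)(1+O(\tau)).$$
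So the term of $\mathcal E$ with index $w$ is at most $4v^2\varphi'(y)^2+C\beta^4\tau/\ell^2$.

If $\varphi^2(y)<\tau$, we use the inequality $(\varphi_0')^2\le2\varphi_0\sup|\varphi_0''|$, which holds because $\varphi_0\ge0$ on $\mathbb R$. Since $(\varphi_0')^2$ is Lipschitz, it gives
$$\varphi'(x)^2\le C\ell^{-2}\big(\tau^{1/2}+|x-y|/\ell\big),\qquad x\in\mathbb R.$$
So the term of $\mathcal D$ with index $w$, and hence that of $\mathcal E$, is at most $C\beta^4\tau^{1/2}/\ell^2$.

Finally, the sum of $\varphi'(y)^2$ over the remaining $w$ is at most $\ell^{-1}\int_0^\infty(\varphi_0')^2+C\ell^{-2}$. Adding these bounds proves the lemma. $\Box$
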